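# On covariance estimation for stationary random fields: a central limit theorem on all van Hove windows suffices, one on boxes does not

Claude

*Autonomous unpublished manuscript*

Running Title: Covariance estimation from the central limit theorem

The usual confidence regions for the mean of a stationary random field rest on a central limit theorem and on a consistent estimator of its covariance matrix. We show that the first implies the second, provided that the limit theorem holds along all van Hove sequences of windows. The empirical covariance of the means over disjoint translates of a subwindow is then consistent in probability, whenever the subwindows form a van Hove sequence and their number tends to infinity. No moment, mixing or ergodicity assumption is needed. For scalar fields the limit need not be assumed Gaussian. It is necessarily a scale mixture of normal laws and, unless it has an atom at zero, Student's interval is asymptotically exact.

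A central limit theorem along boxes is not enough. In every dimension, no estimator at all is consistent for all ergodic fields that have moments of all orders, have an integrable covariance function and satisfy the central limit theorem along all growing axis-parallel boxes.

Keywords: Boolean model; central limit theorem; consistency; empirical covariance; impossibility theorem; long-run variance; stationary random field; van Hove sequence.

## 1 Introduction

The mean $\mu$ of a stationary random field $Y=\{Y(x),x\in\mathbb R^d\}$ is usually estimated from a single image, by the average $\widehat\mu_n$ over a window $W_n$. For many models it is known that

$$\sqrt{|W_n|}\,(\widehat\mu_n-\mu)\Longrightarrow\mathcal N(o,\Sigma)$$

along every van Hove sequence, that is, whenever the boundary of $W_n$ is asymptotically negligible. See Pantle *et al.* (2006) and Bulinski *et al.* (2012), and for lattice fields Bolthausen (1982), Dedecker (1998) and El Machkouri *et al.* (2013). To use such a theorem, one has to estimate $\Sigma$. Pantle *et al.* (2010) proved that a weighted covariance estimator and the empirical covariance of subwindow means are mean-square consistent, under integrability conditions on mixed fourth moments. They remark that consistency needs assumptions beyond those under which $\Sigma$ is defined. We ask whether it needs anything beyond the central limit theorem itself.

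Earlier consistency results control the dependence of the field separately. Carlstein (1986), Politis and Romano (1994) and Nordman and Lahiri (2004) assume mixing. De Jong and Davidson (2000) match the conditions of a central limit theorem within the class of near-epoch dependent sequences. Tewes *et al.* (2019) need only strong mixing and uniform integrability besides the limit theorem for sequences, and they use a mixing rate for fields. Bera *et al.* (2025) replace mixing by the assumption that statistics from distant blocks are asymptotically normal and independent. The impossibility results of Pötscher (2002), Müller (2007) and Kojevnikov and Song (2021) concern uniform statements, or models that change with the sample size. They leave room for an estimator that is consistent for each fixed field.

In Section 3 we assume only that the normalized mean has a limit law along all van Hove sequences. This hypothesis concerns one window at a time. Nevertheless, if the limit is Gaussian, the empirical covariance is consistent (Corollary 1). For scalar fields and any limit law without an atom at zero, Student's interval is asymptotically exact with any number $N\ge2$ of van Hove subwindows (Theorem 1). In Section 4 we assume also that $\Sigma$ is the integral of an integrable covariance function. We then obtain $L^1$-consistency of weighted covariance estimators whose kernel has an integrable Fourier transform (Theorem 2). Section 5 applies these results to Boolean models with compact grains under a second moment condition.

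Section 6 shows that the class of windows matters. We construct a stationary lattice field in which every box sum has exactly the law it has under standard Gaussian white noise, although with probability $1/3$ the field is a Gaussian white noise of smaller variance (Theorem 3). From it we deduce that the central limit theorem along boxes admits no universally consistent estimator, even for ergodic fields with all moments and integrable covariance (Theorem 4). For $d=1$, this is a statement about the ordinary central limit theorem for stationary processes.

## 2 Preliminaries

### 2.1 Basic notation

Let $d\ge1$. We write $o$ for the origin, $B_r$ for the closed ball of radius $r$ about $o$, and $|B|$, $\partial B$, $\check B$ for the volume, boundary and reflection of a set $B$. Minkowski addition is denoted by $\oplus$ and convergence in distribution by $\Longrightarrow$.

Throughout, $Y$ is a measurable, strictly stationary, $\mathbb R^m$-valued random field with almost surely locally integrable paths. Fix $\mu\in\mathbb R^m$. For a bounded Borel set $B$ put $S(B)=\int_B(Y(x)-\mu)\,dx$ and, if $|B|>0$,

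$$\widehat\mu(B)=\frac1{|B|}\int_BY(x)\,dx,\qquad T(B)=\frac{S(B)}{\sqrt{|B|}}=\sqrt{|B|}\,(\widehat\mu(B)-\mu).$$

A sequence of bounded Borel sets $W_n$ is a *van Hove sequence* if

$$|W_n|\to\infty\qquad\text{and}\qquad|\partial W_n\oplus B_r|/|W_n|\to0\quad\text{for all }r>0.\tag{1}$$

No moments are assumed before Section 4. From there on we use the condition

$$\mathbb E|Y(o)|^2<\infty,\qquad\mu=\mathbb EY(o),\qquad\kappa:=\int_{\mathbb R^d}\|\mathrm{Cov}(x)\|\,dx<\infty,\tag{2}$$

where $\mathrm{Cov}(x)=\mathrm{Cov}(Y(o),Y(x))$. For $m=1$ it has the standard consequences

$$\mathbb E\Big|\int f(x)(Y(x)-\mu)\,dx\Big|^2\le\kappa\int|f|^2,\qquad\mathbb E\,T(W_n)^2\to\int\mathrm{Cov}(x)\,dx\tag{3}$$

for bounded $f$ with bounded support and for van Hove sequences $\{W_n\}$.

### 2.2 Limit theorems on van Hove windows

Our basic hypothesis is the following.

**(L)** There is a probability measure $F$ on $\mathbb R^m$ such that $T(W_n)\Longrightarrow F$ for every increasing van Hove sequence with union $\mathbb R^d$.

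The characteristic function of $F$ is denoted by $\varphi$.

**Lemma 1.** *Assume* (L). *Then $T(W_n)\Longrightarrow F$ for every van Hove sequence. Moreover, let $\{V_n\}$ be a van Hove sequence, and let $U_n$ be a nonempty finite union of disjoint translates of $V_n$, either deterministic or random and independent of $Y$. Then $T(U_n)\Longrightarrow F$.*

*Proof.* Given a subsequence of $\{W_n\}$, put $D_0=\emptyset$ and recursively

$$E_j=D_{j-1}\cup[-j,j]^d,\qquad D_j=E_j\cup W_{n_j}.$$

Here $n_j>n_{j-1}$ is taken from the subsequence and is so large that

$$|E_j\oplus B_j|\le|W_{n_j}|/j,\qquad P\Big(\int_{E_j}|Y(x)-\mu|\,dx>\sqrt{|W_{n_j}|}/j\Big)\le1/j.$$

Then (L) applies to $\{D_j\}$, and it follows that $T(W_{n_j})\Longrightarrow F$. This proves the first assertion.

The boundary of a finite union is contained in the union of the boundaries. Hence every deterministic choice of $\{U_n\}$ satisfies (1). For each $t$, the convergence $\mathbb Ee^{i\langle t,T(U_n)\rangle}\to\varphi(t)$ is therefore uniform over all choices. Conditioning gives the random case. □

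## 3 The empirical covariance

A *subwindow scheme* consists of a van Hove sequence $\{V_n\}$ and, for each $n$, of $N=N(n)\ge2$ disjoint translates $V_{n,1},\dots,V_{n,N}$ of $V_n$. Let $U_n$ be their union. The empirical covariance of Pantle *et al.* (2010), with uniform weights, is

$$\widetilde\Sigma_n=\frac{|V_n|}{N-1}\sum_{k=1}^N\big(\widehat\mu(V_{n,k})-\widehat\mu(U_n)\big)\big(\widehat\mu(V_{n,k})-\widehat\mu(U_n)\big)^\top.$$

Until Corollary 1 we take $m=1$ and write $\widetilde\sigma_n^2$ for $\widetilde\Sigma_n$. With $x_{n,k}=T(V_{n,k})/\sqrt N$ we have

$$T(U_n)=\sum_kx_{n,k},\qquad\widetilde\sigma_n^2=\frac N{N-1}\Big(Q_n-\frac{T(U_n)^2}N\Big),\qquad\text{where }Q_n=\sum_kx_{n,k}^2.\tag{4}$$

### 3.1 Sums over randomly selected subwindows

Suppose that each subwindow is kept or discarded by an independent coin toss. By Lemma 1, the limit theorem applies to the union of the kept subwindows. Given $Y$, on the other hand, the integral over this union is a sum of independent variables. We compare these two descriptions.

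The argument is related to the limit theory of exchangeable variables (Blum *et al.*, 1958), in particular to the one-dimensional uniqueness criteria of Kallenberg (1988). In general the laws of partial sums do not determine an exchangeable law; see Evans and Zhou (1999) and Lin (2016). Here the square-root scaling supplies the missing information.

**Lemma 2.** *Assume* (L). *There is a random variable $\eta\ge0$ such that $\varphi(t)=\mathbb Ee^{-\eta^2t^2/2}$. For every subwindow scheme with $N(n)\to\infty$, we have $\max_k|x_{n,k}|\to0$ in probability.*

*Proof.* Fix such a scheme and take $L=N^2$ disjoint translates of $U_n$. Let $x_{n,k}^{(l)}$ be the analogue of $x_{n,k}$ in the $l$th translate. Define

$$\Pi_n=\frac1L\sum_{l,k}\delta_{x_{n,k}^{(l)}},\qquad\psi_n(t)=\int(e^{itx}-1)\,\Pi_n(dx).$$

Fix $s>0$ and keep each of the $NL$ subwindows independently with probability $p=s/L$. The number kept, divided by $N$, tends to $s$ in probability. Lemma 1 gives

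$$\mathbb E\prod_{l,k}\Big(1+p\big(e^{itx_{n,k}^{(l)}}-1\big)\Big)\to\varphi(t\sqrt s).$$

For $z=e^{iy}-1$, the numbers $1+pz$ and $e^{pz}$ have modulus at most one and differ by at most $2p^2$. Since $2p^2NL\to0$, we obtain

$$\mathbb Ee^{s\psi_n(t)}\to\varphi(t\sqrt s),\qquad s>0,\ t\in\mathbb R.\tag{5}$$

Let $\nu_n$ be the random compound Poisson law with characteristic function $e^{\psi_n}$. By (5), $\mathbb E\nu_n$ converges weakly to $F$. Hence the $\nu_n$ are tight as random probability measures. From any subsequence extract a further one that converges in distribution, and pass to versions with $\nu_n\to\nu$ almost surely.

The law $\nu$ is infinitely divisible. Denote its exponent, Gaussian variance and Lévy measure by $\psi$, $\eta^2$ and $\Pi$. We use three standard facts (Sato, 1999, Sections 7 and 8):

- $\psi_n\to\psi$ pointwise;
- $\int f\,d\Pi_n\to\int f\,d\Pi$ for bounded continuous $f$ vanishing near zero;
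- $\psi(t)/t^2\to-\eta^2/2$ as $|t|\to\infty$.

By (5) and bounded convergence, $\mathbb Ee^{s\psi(t)}=\varphi(t\sqrt s)$. Put $s=v^2/t^2$ and let $|t|\to\infty$, with $t$ of the same sign as $v$. This yields $\varphi(v)=\mathbb Ee^{-\eta^2v^2/2}$. Taking $s=1$ instead, we find

$$\mathbb Ee^{-\eta^2t^2/2}\le\mathbb E|e^{\psi(t)}|=\mathbb E\exp\Big(-\frac{\eta^2t^2}2-\int(1-\cos tx)\,\Pi(dx)\Big).$$

With $t=1$ and $t=\sqrt2$, this forces $\Pi=0$ almost surely. Thus $\Pi_n(\{|x|>\varepsilon\})\to0$ in probability for every $\varepsilon>0$.

The proportion of indices $l$ with $\max_k|x_{n,k}^{(l)}|>\varepsilon$ is at most $\min\{1,\Pi_n(\{|x|>\varepsilon\})\}$. By stationarity its expectation is $P(\max_k|x_{n,k}|>\varepsilon)$, which therefore tends to zero. □

Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent standard normal variables, independent of $\eta$. The next lemma is a counterpart, without independence, of Raikov's theorem on sums of squares.

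**Lemma 3.** *Assume* (L). *Consider $r$ subwindow schemes with the same $V_n$ and the same $N(n)\to\infty$, whose unions are pairwise disjoint. Let $T_n^g$ and $Q_n^g$ denote $T(U_n)$ and $Q_n$ for the $g$th scheme. Then*

$$(T_n^1,\dots,T_n^r,Q_n^1,\dots,Q_n^r)\Longrightarrow(\eta\zeta_1,\dots,\eta\zeta_r,\eta^2,\dots,\eta^2).$$

*Proof.* The $T_n^g$ are tight by Lemma 1. To see that $Q_n^g$ is tight, keep each subwindow of the $g$th scheme with probability $1/2$. We have $|1+e^{iy}|/2\le e^{-y^2/8}$ for $|y|\le\pi$. Lemmas 1 and 2 therefore give

$$\varphi(t/\sqrt2)\le\liminf_n\mathbb Ee^{-t^2Q_n^g/8}.$$

Tightness follows by letting $t\to0$.

Let $(T^1,\dots,T^r,Q^1,\dots,Q^r)$ be a subsequential limit. Now keep each subwindow of the $g$th scheme with probability $p_g\in(0,1)$. As $y\to0$,

$$\log(1-p+pe^{iy})=ipy-\tfrac12p(1-p)y^2+O(|y|^3).$$

In each scheme, $\sum_k|x_{n,k}|^3\le Q_n\max_k|x_{n,k}|\to0$ in probability. Lemma 1 and bounded convergence yield

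$$\mathbb E\exp\Big(it\sum_gp_gT^g-\frac{t^2}2\sum_gp_g(1-p_g)Q^g\Big)=\mathbb E\exp\Big(-\frac{t^2\eta^2}2\sum_gp_g\Big).$$

Substitute $u_g=tp_g$. For $u\in(0,\infty)^r$ and $t>\max_gu_g$ this becomes

$$\mathbb E\exp\Big(i\sum_gu_gT^g-\frac12\sum_g(tu_g-u_g^2)Q^g\Big)=\mathbb E\exp\Big(-\frac{t\eta^2}2\sum_gu_g\Big).\tag{6}$$

First put $u=w/t$ and let $t\to\infty$. We see that $(Q^1,\dots,Q^r)$ has the Laplace transform of $(\eta^2,\dots,\eta^2)$. We may thus identify every $Q^g$ with $\eta^2$.

For fixed $u$, equation (6) now reads

$$\mathbb E\Big[\Big(e^{i\sum_gu_gT^g}-e^{-|u|^2\eta^2/2}\Big)e^{-s\eta^2}\Big]=0,\qquad s=\frac12\Big(t\sum_gu_g-|u|^2\Big).$$

Since $s$ ranges over a half-line, uniqueness of Laplace transforms gives

$$\mathbb E\big[e^{i\sum_gu_gT^g}\,\big|\,\eta\big]=e^{-|u|^2\eta^2/2}.$$

For a regular conditional distribution this holds almost surely for all $u\in[0,\infty)^r$, by continuity. In particular, each $T^g$ is conditionally Gaussian. The conditional characteristic function of $(T^1,\dots,T^r)$ is therefore entire, and the identity extends to all $u\in\mathbb R^r$. □

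### 3.2 Asymptotic properties

**Theorem 1.** *Let $Y$ be a real-valued stationary field satisfying* (L). *Then $F$ is the law of $\eta\zeta$, and $\eta$ is constant if $F$ is Gaussian or if $Y$ is ergodic. For every subwindow scheme the following hold.*

(a) *If $N(n)\to\infty$, then $(T(U_n),\widetilde\sigma_n^2)\Longrightarrow(\eta\zeta,\eta^2)$.*

(b) *If $N(n)=N$ is fixed, then $(T(V_{n,1}),\dots,T(V_{n,N}))\Longrightarrow\eta\,(\zeta_1,\dots,\zeta_N)$.*

(c) *Suppose that $F(\{0\})=0$, and let $N(n)\ge2$ be arbitrary. For $\alpha\in(0,1)$, let $q_n$ be the $(1-\alpha/2)$-quantile of Student's law with $N(n)-1$ degrees of freedom. Then*

$$P\Big(|\widehat\mu(U_n)-\mu|\le q_n\widetilde\sigma_n/\sqrt{|U_n|}\Big)\to1-\alpha.$$

*Proof.* Lemma 2 gives the form of $F$. It also shows that $F$ determines the Laplace transform of $\eta^2$, so $\eta$ is constant if $F$ is Gaussian.

Let $Y$ be ergodic, put $C_n=[0,n)^d$, and let $H$ be uniform on $B_R$ and independent of $Y$. For fixed $n$, the mean ergodic theorem gives

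$$\mathbb Ee^{i(T(C_n)+T(C_n+H))}\to\big(\mathbb Ee^{iT(C_n)}\big)^2\qquad(R\to\infty).$$

The probability that the two cubes intersect also tends to zero. Choosing $R=R_n$ large enough and applying Lemma 1, we obtain $\varphi(\sqrt2)=\varphi(1)^2$. This says that $e^{-\eta^2/2}$ has variance zero.

Assertion (a) follows from (4) and Lemma 3 with $r=1$.

For (b), let $\ell_n\to\infty$ so slowly that

$$v_n:=|\partial V_n\oplus B_{2\sqrt d\,\ell_n}|=o(|V_n|).$$

Let $V_n^-$ be the union of the half-open cubes of the grid $\ell_n\mathbb Z^d$ that lie in $V_n$. The remainder $R_n=V_n\setminus V_n^-$ lies within distance $\sqrt d\,\ell_n$ of $\partial V_n$. Hence $|V_n^-|/|V_n|\to1$. The number of cubes in $V_n^-$ tends to infinity, because $v_n\ge\ell_n^d$.

Take a cube $E_n$ of volume $\sqrt{v_n|V_n|}$ disjoint from $R_n$. Both $\{E_n\}$ and $\{E_n\cup R_n\}$ are van Hove sequences. By Lemma 1,

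$$S(R_n)=S(E_n\cup R_n)-S(E_n)=O_P\big(\sqrt{|E_n|}\big)=o_P\big(\sqrt{|V_n|}\big).$$

By stationarity we may therefore replace each $V_{n,k}$ by the corresponding translate of $V_n^-$. Lemma 3 with $r=N$, applied to the small cubes, proves (b).

For (c), pass to subsequences along which $N(n)$ is constant or tends to infinity. Since $P(\eta=0)=F(\{0\})=0$, the factor $\eta$ cancels in the limit of $T(U_n)/\widetilde\sigma_n$. This limit has Student's law in the first case and is standard normal in the second. □

Joint asymptotic normality and independence of the subwindow means is the starting assumption of the $t$-statistic method of Ibragimov and Müller (2010). By (b), it follows from (L) when $F$ is Gaussian.

**Corollary 1.** *Let $Y$ be $\mathbb R^m$-valued and satisfy* (L) *with $F=\mathcal N(o,\Sigma)$. Then $\widetilde\Sigma_n\to\Sigma$ in probability for every subwindow scheme with $N(n)\to\infty$. If $\Sigma$ is nonsingular, then for every van Hove sequence $\{W_n\}$,*

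$$|W_n|\,(\widehat\mu(W_n)-\mu)^\top\widetilde\Sigma_n^{-1}(\widehat\mu(W_n)-\mu)\Longrightarrow\chi^2_m.$$

*Proof.* Theorem 1(a), applied to $\langle a,Y\rangle$, gives $a^\top\widetilde\Sigma_na\to a^\top\Sigma a$ in probability for all $a\in\mathbb R^m$. Now use polarization, Lemma 1 and Slutsky's lemma. □

## 4 Weighted covariance estimators

If second moments converge, it suffices to know the limit theorem for unions of two subwindows. The proof is a variant of the two-copy argument of Hoeffding (1952) that needs only the law of the sum of the two copies. Moment generating functions are used in a similar way by Evans and Zhou (1999).

**Lemma 4.** *Let $m=1$ and let $V_n$ be bounded Borel sets of positive volume. Suppose that $T(V_n)\Longrightarrow\mathcal N(0,\sigma^2)$ and $\mathbb E\,T(V_n)^2\to\sigma^2$. Suppose also that $T(V_n\cup(V_n+h_n))\Longrightarrow\mathcal N(0,\sigma^2)$ whenever these unions are disjoint.*

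*Let $H_n,H_n'$ be independent vectors with a common law $\lambda_n$, such that $V_n+H_n$ and $V_n+H_n'$ are disjoint with probability tending to one. Then*

$$\int T(V_n+h)^2\,\lambda_n(dh)\to\sigma^2\quad\text{in }L^1.$$

*Proof.* Take $H_n,H_n'$ independent of $Y$ and put $\nu_n=\int\delta_{T(V_n+h)}\,\lambda_n(dh)$. Then $\mathbb E\nu_n$ is the law of $T(V_n)$, and $\mathbb E(\nu_n*\nu_n)$ is the law of $T(V_n+H_n)+T(V_n+H_n')$. Thus the $\nu_n$ are tight, and every limit $\nu$ in distribution satisfies

$$\mathbb E\nu=\mathcal N(0,\sigma^2),\qquad\mathbb E(\nu*\nu)=\mathcal N(0,2\sigma^2).$$

For $M(t)=\int e^{tx}\nu(dx)$, this gives $\mathbb EM(t)=e^{\sigma^2t^2/2}$ and $\mathbb EM(t)^2=e^{\sigma^2t^2}$. So $M(t)$ has variance zero, and $\nu=\mathcal N(0,\sigma^2)$ almost surely.

Consequently, for each $c>0$, the integral $\int\min\{x^2,c\}\,\nu_n(dx)$ converges in $L^1$ to its Gaussian value. The variables $T(V_n)^2$ converge in law and their means converge to the mean of the limit, so they are uniformly integrable. We may therefore let $c\to\infty$. □

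Let $g\in L^1(\mathbb R^d)$ be real and even, and put $w_g(x)=\int\cos\langle\omega,x\rangle\,g(\omega)\,d\omega$. With $\widehat\mu_n=\widehat\mu(W_n)$ define

$$\widehat\Sigma_n=\frac1{|W_n|}\int_{W_n}\int_{W_n}w_g\Big(\frac{x-y}{b_n}\Big)(Y(x)-\widehat\mu_n)(Y(y)-\widehat\mu_n)^\top\,dx\,dy.$$

This class contains products of Bartlett, Parzen and trapezoidal kernels. It does not contain the sharp cut-off used by Pantle *et al.* (2010). If $g\ge0$, then $\widehat\Sigma_n$ is positive semidefinite.

**Theorem 2.** *Assume* (2), *and assume* (L) *with $F=\mathcal N(o,\Sigma)$ and $\Sigma=\int\mathrm{Cov}(x)\,dx$. Let $\int g=1$ and $b_n\to\infty$, and let $\{b_n^{-1}W_n\}$ be a van Hove sequence. Then $\mathbb E\|\widehat\Sigma_n-\Sigma\|\to0$.*

*Proof.* Both matrices are symmetric, so by polarization we may take $m=1$ and $\Sigma=\sigma^2$. Put

$$J_n(\omega)=\frac1{\sqrt{|W_n|}}\int_{W_n}e^{i\langle\omega,x\rangle/b_n}(Y(x)-\mu)\,dx,\qquad\beta_n(\omega)=\frac1{|W_n|}\int_{W_n}e^{i\langle\omega,x\rangle/b_n}\,dx.$$

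Then $\widehat\Sigma_n=\int g\,|J_n-T(W_n)\beta_n|^2$. By (3), its $L^1$-distance from

$$A_n(g):=\int g\,|J_n|^2$$

is at most $3\kappa\int|g\beta_n|$. This tends to zero, because $|\beta_n|\le1$ and $\int|\beta_n|^2=(2\pi b_n)^d/|W_n|\to0$.

Again by (3), $\mathbb E|A_n(g)|\le\kappa\|g\|_1$. Hence the even integrable $g$ for which $A_n(g)\to\sigma^2\int g$ in $L^1$ form a closed linear space $\mathcal G$. We show that it contains all even integrable functions.

Let $B\subset B_r$ be a finite union of boxes with $|B|>0$, and put $g_B=(2\pi)^{-d}|\widehat{1_B}|^2$. Then $w_{g_B}(x)=|B\cap(B+x)|$, and so

$$A_n(g_B)=\frac1{|W_n|b_n^d}\int_{\mathbb R^d}S\big((b_nB+h)\cap W_n\big)^2\,dh.$$

Outside $\partial W_n\oplus B_{rb_n}$, which has volume $o(|W_n|)$, the integrand equals $1_{W_n}(h)S(b_nB+h)^2$. By (3), up to an error tending to zero in $L^1$,

$$A_n(g_B)=\frac{|B|}{|W_n|}\int_{W_n}T(b_nB+h)^2\,dh.$$

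By Lemma 1 and (3), Lemma 4 applies with $V_n=b_nB$ and $\lambda_n$ uniform on $W_n$. Hence $g_B\in\mathcal G$.

For the unit cube $C$ and $C'=C+z$ we have

$$2\cos\langle\omega,z\rangle\,g_C=g_{C\cup C'}+g_{C\cap C'}-g_{C\setminus C'}-g_{C'\setminus C}\in\mathcal G.$$

If a bounded even function $f$ annihilates all these functions, then the Fourier transform of $fg_C$ vanishes. Since $g_C>0$ almost everywhere, $f=0$ almost everywhere. The Hahn–Banach theorem completes the proof. □

For $W_n=[0,n]^d$, the bandwidth conditions are simply $b_n\to\infty$ and $b_n/n\to0$.

## 5 Random fields associated with the Boolean model

Let $\Xi$ be a stationary Boolean model with intensity $\lambda$ and compact typical grain $M_0$. Let $\Lambda$ be the intensity measure of its particle process. For a compact set $K$ and a measurable $\mathbb R^m$-valued functional $f$, put

$$Y(x)=f((\Xi-x)\cap K).$$

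Assume that, for some $c\ge1$ and all $k\ge0$, we have $|f|\le c^{k+1}$ on the intersection of $K$ with any union of $k$ particles. This holds for bounded $f$ and arbitrary grains. By inclusion–exclusion, it also holds for conditionally bounded valuations with convex grains and convex test sets.

**Corollary 2.** *If $\mathbb E|M_0\oplus\check K|^2<\infty$, then* (2) *holds, and* (L) *holds with $F=\mathcal N(o,\int\mathrm{Cov}(x)\,dx)$. Hence Corollary 1 and Theorem 2 apply to $Y$.*

*Proof.* For convex grains and valuations the limit theorem is due to Pantle *et al.* (2006). We give a truncation argument for the general case. By the Cramér–Wold device, let $m=1$.

Write $D_M$ for the change caused by adding a particle $M$. The covariance identity for Poisson functionals (Last and Penrose, 2018, Chapter 20) gives

$$|\mathrm{Cov}(A,A')|\le\int\|D_MA\|_2\,\|D_MA'\|_2\,\Lambda(dM)$$

whenever the functionals and their differences are square integrable. The variable $D_MY(x)$ vanishes unless $x\in M\oplus\check K$. Its $L^4$-norm is bounded by a constant $c'$, since the number of particles hitting $K+x$ is Poisson distributed. Therefore

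$$\int|\mathrm{Cov}(x)|\,dx\le c'^2\lambda\,\mathbb E|M_0\oplus\check K|^2.$$

Let $Y^R$ be the field built from the particles of diameter at most $R$. It obeys the same bounds. Put $\Delta=Y-Y^R$, and let $q_R$ be the probability that a larger particle hits $K$. Then $q_R\to0$ as $R\to\infty$.

If $\operatorname{diam}M\le R$, then $D_M\Delta(x)=0$ unless a larger particle hits $K+x$. Thus $\|D_M\Delta(x)\|_2\le2c'q_R^{1/4}$ for such $M$, and

$$\int|\mathrm{Cov}(\Delta(o),\Delta(x))|\,dx\le4c'^2\lambda\,\mathbb E\Big[|M_0\oplus\check K|^2\big(1\{\operatorname{diam}M_0>R\}+q_R^{1/2}\big)\Big]\to0.$$

The field $Y^R$ has all moments and a finite range of dependence. It satisfies the central limit theorem along van Hove sequences, by (3) and Bolthausen (1982) applied to its integrals over unit cubes. By (3), its normalized centered integrals approximate those of $Y$ in $L^2$, uniformly in the window. The assertion follows. □

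For the volume fraction, the empirical covariance is thus consistent in probability when $\mathbb E|M_0|^2<\infty$. Pantle *et al.* (2010) assume $\mathbb E|M_0|^4<\infty$ for its mean-square consistency.

Theorem 1(b) also accounts for the large fluctuations in their simulations. For fixed $N$, the limit law of $\widetilde\sigma_n^2$ is $\sigma^2\chi^2_{N-1}/(N-1)$. Its relative standard deviation is $50\%$ for $N=9$ and $23.9\%$ for $N=36$. The values they report for the area density are $51.38\%$ and $23.95\%$. Theorem 1(c) allows for these fluctuations through the Student quantile.

## 6 Rectangular windows

A *box* is a product of bounded intervals, and a *lattice box* is a product of finite intervals of integers. For a field $X$ on $\mathbb Z^d$ we write $X(f)=\sum_kf(k)X(k)$. The letters $G$ and $G_0$ denote fields of independent standard normal variables.

### 6.1 A noise with Gaussian box sums

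**Theorem 3.** *For every $d\ge1$ there are a stationary field $X$ on $\mathbb Z^d$ and a probability measure $\varrho$ on $(0,1/2)$ with the following properties.*

(a) *For every lattice box $R$, the sum $X(1_R)$ has law $\mathcal N(0,\operatorname{card}R)$.*

(b) *The $X(k)$ are centered and uncorrelated. For each $q\ge2$ there is a constant $c_q$ such that $\|X(f)\|_q\le c_q\|f\|_{\ell^2}$ for all $f\in\ell^2$.*

(c) *The law of $X$ is at least $1/3$ times the law of $\sqrt{1-\tau^2}\,G$, where $\tau$ has law $\varrho$ and is independent of $G$.*

Non-Brownian processes with Brownian marginals of a given order were constructed by Föllmer *et al.* (2000). Here we need stationarity and property (c) as well. Our construction uses random dyadic systems, as in Petermichl (2000).

*Proof.* **Step 1: a random Haar basis.** Let $\theta$ be uniform on $[0,1)$ and let $\epsilon_i$, $i\in\mathbb Z$, be fair bits, all independent. Let $\mathcal D$ be the nested system of intervals

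$$2^\theta\Big(2^j[k,k+1)+\sum_{i<j}2^i\epsilon_i\Big),\qquad j,k\in\mathbb Z.$$

Call the halves of $J\in\mathcal D$ siblings, and denote them by $J^-$ and $J^+$. One further fair coin decides whether $J^-$ is always the left half or always the right half.

The binary logarithms of the lengths form the uniformly shifted lattice $\theta+\mathbb Z$. Given $\theta$, the partition of each length is uniformly shifted and determines all finer ones. Hence the law of the labelled system is invariant under all affine bijections of $\mathbb R$. Also, any fixed bounded interval almost surely lies in a member of $\mathcal D$.

For $I\in\mathcal D$, let $h_I$ be the normalized Haar function that is positive on the half of $I$ adjacent to its sibling. These functions form an orthonormal basis of $L^2(\mathbb R)$.

Fix $s<t$. The coefficient $\langle1_{[s,t]},h_I\rangle$ vanishes unless $s$ or $t$ is interior to $I$. Almost surely, therefore, there is exactly one $J$ for which the coefficients at $J^-$ and $J^+$ are both nonzero. It is the smallest member of $\mathcal D$ containing $[s,t]$, and both coefficients are positive.

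Take independent systems on the $d$ axes and form the tensor product basis $\{h_I\}$, where $I=(I_1,\dots,I_d)$. For $J=(J_1,\dots,J_d)$ put $J^\pm=(J_1^\pm,\dots,J_d^\pm)$. The pairs $\{J^-,J^+\}$ are disjoint.

Let $R$ be a box and $f_R=1_R/\sqrt{|R|}$. Almost surely there is exactly one $J$ for which both

$$a=\langle f_R,h_{J^-}\rangle\qquad\text{and}\qquad b=\langle f_R,h_{J^+}\rangle$$

are nonzero. We have $a,b>0$ and $a^2+b^2\le1$. By affine invariance on each axis, the law of $(a,b)$ does not depend on $R$.

**Step 2: the coefficients.** For $v\in\mathbb R^2$ with $|v|<1$, let $\gamma_v=\mathcal N(o,\mathrm{Id}-vv^\top)$. Comparing densities shows that $\gamma_v\le(1-|v|^2)^{-1/2}\gamma_o$. With $\beta,\beta'$ independent and uniform on $(0,1/2)$, define

$$\nu=\tfrac32\gamma_o+\tfrac12\,\mathbb E\big[\gamma_{(\beta,-\beta')}-\gamma_{(\beta,0)}-\gamma_{(0,\beta')}\big].$$

This measure has total mass one. It is nonnegative because $2/\sqrt3<3/2$. Both marginals are standard normal, as is seen by projecting each term.

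Given the dyadic systems, let the pairs $(\xi_{J^-},\xi_{J^+})$ have law $\nu$, and let all other $\xi_I$ be standard normal. Take these pairs and single variables to be independent. Put

$$X'(f)=\sum_I\xi_I\langle f,h_I\rangle,\qquad f\in L^2(\mathbb R^d).$$

Separate the indices of the form $J^+$ from the others. Given the systems, each of the two resulting series is centered Gaussian with variance at most $\|f\|_2^2$. So $X'(f)$ is well defined and centered, and

$$\|X'(f)\|_q\le2\|\zeta\|_q\|f\|_2.$$

The lattice field $X'(k)=X'(1_{k+[0,1)^d})$ is stationary and invariant under reflections of the coordinates.

In $X'(f_R)$, only one pair contributes both of its members. With $(a,b)$ independent of $(\beta,\beta')$, we therefore get

$$\begin{aligned}\mathbb Ee^{itX'(f_R)}&=\mathbb E\Big[e^{-t^2(1-a^2-b^2)/2}\,\widehat\nu(ta,tb)\Big]\\&=e^{-t^2/2}\Big(\frac32-\frac12\int e^{t^2x^2/2}\varrho(dx)\Big),\end{aligned}\tag{7}$$

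where

$$\varrho=\operatorname{law}(a\beta)+\operatorname{law}(b\beta')-\operatorname{law}(|a\beta-b\beta'|).$$

Given $a$, $b$ and $\beta'$, the variable $a\beta$ has a nonincreasing density on $(0,\infty)$. Hence

$$P(a\beta-b\beta'\in A)\le P(a\beta\in A)$$

for Borel sets $A\subset(0,\infty)$. The same holds with $a\beta$ and $b\beta'$ exchanged. Thus $\varrho$ is a probability measure on $(0,1/2)$, and it does not depend on $R$.

**Step 3: the mixture.** Let $X$ equal $X'$ with probability $2/3$ and $\sqrt{1-\tau^2}\,G$ with probability $1/3$. Then (c) and the moment bound hold. By (7), every normalized box sum has characteristic function

$$e^{-t^2/2}\Big(1-\frac13\int e^{t^2x^2/2}\varrho(dx)\Big)+\frac13\int e^{-t^2(1-x^2)/2}\varrho(dx)=e^{-t^2/2}.$$

This is (a).

Finally, let $C(k)=\mathbb EX(o)X(k)$. By (a),

$$\sum_kC(k)\prod_i(r_i-|k_i|)_+=\prod_ir_i\qquad\text{for all }r_1,\dots,r_d\ge1.$$

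The function $C$ is invariant under sign changes of the coordinates. Taking $r_i=|k_i|+1$ and using induction on $\sum_i|k_i|$, we obtain $C(o)=1$ and $C(k)=0$ for $k\ne o$. □

By (c), an estimator that is consistent for all Gaussian white noises is inconsistent for $X$. The field $X$ is not ergodic, however. To remove this defect we first make it local. Put $\varepsilon_d=2^{-d}/9$.

**Lemma 5.** *There are stationary, finitely dependent fields $X^L$, $L\in\mathbb N$, with properties* (a) *and* (b) *of Theorem 3, where the constants $c_q$ do not depend on $L$. For every finite $A\subset\mathbb Z^d$ and all large $L$, the law of $X^L|_A$ is at least $\varepsilon_d$ times the law of $\sqrt{1-\tau^2}\,G|_A$.*

*Proof.* Mark each site independently with probability $p=(2L)^{-d}$. Retain the cube $z+\{0,\dots,L-1\}^d$ if $z$ is marked and the cube of no other marked site meets it. Fill the retained cubes with independent copies of $X$, and all other sites with independent standard normal variables. The resulting field is stationary and finitely dependent.

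The intersection of a box with a cube is a box. So (a) holds conditionally on the marks, and the variables are conditionally centered and uncorrelated. The moment bound follows from the Marcinkiewicz–Zygmund inequality in the form

$$\Big\|\sum_jA_j\Big\|_q^2\le c_q'\sum_j\|A_j\|_q^2\tag{8}$$

for independent centered variables $A_j$.

The probability that $A$ lies in a retained cube is

$$(1+o(1))\,L^d\,p\,(1-p)^{(2L-1)^d-1}\to2^{-d}e^{-1}.$$

Since $3e<9$, Theorem 3(c) gives the last assertion. □

### 6.2 Non-existence of consistent estimators

Let $\mathcal B_d$ be the class of real-valued, centered, stationary and ergodic fields $Y$ on $\mathbb R^d$ with the following properties:

- $Y(o)$ has moments of all orders;
- condition (2) holds, and $\sigma^2(Y):=\int\mathrm{Cov}(x)\,dx>0$;
- $T(R_n)\Longrightarrow\mathcal N(0,\sigma^2(Y))$ for all boxes $R_n$ whose shortest sides tend to infinity.

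**Theorem 4.** *For every $d\ge1$ there is $\delta>0$ with the following property. Let $W_n$ be any bounded Borel sets, and let $\widehat\sigma_n^2$ be any measurable functions of the field on $W_n$. Then there is $Y\in\mathcal B_d$ such that*

$$\limsup_{n\to\infty}P\big(|\widehat\sigma_n^2-\sigma^2(Y)|>\delta\big)\ge\delta.$$

The proof misleads the estimator at a sequence of ever larger scales, a strategy familiar from ergodic theory (compare Ornstein and Weiss, 1990). Theorem 3 allows us to do this while preserving the central limit theorem.

*Proof.* **Step 1: reduction to the lattice.** For a stationary field $Z$ on $\mathbb Z^d$ put $Y_Z(x)=Z(\lfloor x+\Theta\rfloor)$, where $\Theta$ is uniform on $[0,1)^d$ and independent of $Z$.

Suppose that $Z$ has the lattice versions of the properties defining $\mathcal B_d$, with covariance function $C$. Then $Y_Z$ is stationary and ergodic, and its covariance function is

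$$\sum_kC(k)\prod_i(1-|x_i-k_i|)_+.$$

Hence $\sigma^2(Y_Z)=\sum_kC(k)$. Given $\Theta$, the integral of $Y_Z$ over a growing box $R$ differs from a lattice box sum by $o(\sqrt{|R|})$ in $L^2$, uniformly in $\Theta$. Thus $Y_Z\in\mathcal B_d$.

We write $\widehat\sigma_n^2(Z)$ for the estimator applied to $Y_Z$. It depends only on $\Theta$ and on finitely many values of $Z$.

**Step 2: frequency bands.** Give $[-\pi,\pi]^d$ the normalized Lebesgue measure. For a real even function $\chi$ on this torus, let $\chi X$ denote the convolution of $X$ with the Fourier coefficients of $\chi$. If $X$ is centered and uncorrelated with unit variance, then

$$\mathbb E\,(\chi X)(f)^2=\int\chi^2|\widehat f|^2.$$

Fix a smooth function $\vartheta:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$. Given numbers $\ell_1=1$ and $\ell_{j+1}\ge2\ell_j$, write $u=\log(1/|\omega|)$ and put

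$$s_0=1,\qquad s_j=\sin\vartheta(u/\ell_j)\quad(j\ge1),\qquad\chi_j=s_j\cos\vartheta(u/\ell_{j+1})\quad(j\ge0).$$

These functions extend smoothly to the torus. Since $s_js_{j+1}=s_{j+1}$, we have

$$\chi_j^2=s_j^2-s_{j+1}^2,\qquad|\chi_j-s_j|\le s_{j+1},\qquad\sum_j\chi_j^2=1\quad(\omega\ne o).\tag{9}$$

As a function of $u$, the vector $(\chi_j)_j\in\ell^2$ moves only on the intervals $[\ell_j,2\ell_j]$. Its speed there is at most $2\|\vartheta'\|_\infty/u$.

Given also integers $L_0=1,L_1,L_2,\dots$, let $X_j$ be a copy of $X^{L_j}$. Take $G_0,G,\tau,X_0,X_1,\dots$ independent. For $j\ge1$ and $0<x<1/2$ define

$$H_j=G_0+\sum_{i<j}\chi_iX_i,\qquad Z^{j,x}=H_j+\sqrt{1-x^2}\,s_jG,\qquad Z=G_0+\sum_{i\ge0}\chi_iX_i.$$

**Step 3: these fields give members of $\mathcal B_d$.** This holds for every choice of the parameters. The fields are factors of a product of finitely dependent fields, so they are ergodic. They have all moments by Lemma 5 and (8).

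By (9), the spectral densities of $Z$ and $Z^{j,x}$ are $2$ and $2-x^2s_j^2$. These are smooth, so the covariances are absolutely summable. Their sums are $2$ and $2-x^2$.

Let $f$ be the $\ell^2$-normalized indicator of a lattice box with sides $r_1,\dots,r_d$, and put $r=\min_ir_i$. The probability density $|\widehat f|^2$ is a product of Fejér kernels. The $i$th factor is bounded by $\min\{r_i,\pi^2/(r_i\omega_i^2)\}$.

Under this density, each of the events $\{|\omega|<1/(Mr)\}$ and $\{|\omega_i|>M/r\}$ has probability $O(1/M)$. So $u-\log r$ is tight, uniformly over all boxes.

Let $a_i$ be the value of $\chi_i$ at $u=\log r$. By the speed bound,

$$\mathbb E\Big(Z(f)-G_0(f)-\sum_ia_iX_i(f)\Big)^2=\int\sum_i(\chi_i-a_i)^2\,|\widehat f|^2\to0\qquad(r\to\infty).$$

The $X_i(f)$ are independent and exactly standard normal, and $\sum_ia_i^2=1$. Hence $Z(f)\Longrightarrow\mathcal N(0,2)$.

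In $Z^{j,x}(f)$, the terms containing the $X_i$ have total variance $\int(1-s_j^2)|\widehat f|^2\to0$. The remaining terms are Gaussian, with total variance tending to $2-x^2$. This proves the claim.

**Step 4: choice of the parameters.** Choose $0<\delta\le\varepsilon_d/4$ with $P(\tau^2>2\delta)\ge3/4$. Suppose that the conclusion of the theorem fails for some estimator. We choose the parameters recursively.

Assume that $\ell_1,\dots,\ell_j$ and $L_0,\dots,L_{j-1}$ are fixed. They determine the laws of $H_j$ and $Z^{j,x}$. If $x^2>2\delta$, then our supposition and Step 3 give

$$\liminf_nP\big(\widehat\sigma_n^2(Z^{j,x})<2-\delta\big)\ge1-\delta.$$

By Fatou's lemma there is $n_j\ge j$ such that

$$P\big(\widehat\sigma_{n_j}^2(Z^{j,\tau})<2-\delta\big)\ge1/2.\tag{10}$$

Let $A$ be a finite nonempty set containing all sites on which $\widehat\sigma_{n_j}^2$ depends, and put

$$\varepsilon=\frac{\varepsilon_d}{16\sqrt{\operatorname{card}A}}.$$

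Choose a real even trigonometric polynomial $p_j$ with $\|p_j-s_j\|_2\le\varepsilon$. Choose $\ell_{j+1}\ge2\ell_j$ so large that $\|s_{j+1}\|_2\le\varepsilon$.

The restriction of $p_jX_j$ to $A$ involves only finitely many values of $X_j$. By Lemma 5 we can choose $L_j$ such that

$$\operatorname{law}\big((H_j+p_jX_j)|_A\big)\ \ge\ \varepsilon_d\,\operatorname{law}\big((H_j+\sqrt{1-\tau^2}\,p_jG)|_A\big).\tag{11}$$

This completes the recursion.

By (9), whatever the later choices are, $Z$ differs from $H_j+p_jX_j$ by at most $3\varepsilon$ in $L^2$ at each site. Likewise, $Z^{j,\tau}$ differs from $H_j+\sqrt{1-\tau^2}\,p_jG$ by at most $\varepsilon$.

All four fields contain the independent summand $G_0$. The total variation distance between $\mathcal N(v,\mathrm{Id})$ and $\mathcal N(v',\mathrm{Id})$ is at most $|v-v'|$. Conditioning on everything but $G_0$, we see that the two approximations change the laws on $A$ by at most $3\varepsilon_d/16$ and $\varepsilon_d/16$ in total variation.

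Together with (10) and (11), this gives

$$P\big(\widehat\sigma_{n_j}^2(Z)<2-\delta\big)\ \ge\ \varepsilon_d\Big(\frac12-\frac{\varepsilon_d}{16}\Big)-\frac{3\varepsilon_d}{16}\ \ge\ \frac{\varepsilon_d}4\ \ge\ \delta$$

for all $j$. Since $Y_Z\in\mathcal B_d$ and $\sigma^2(Y_Z)=2$, this contradicts our supposition. □

The proof gives the same statement for fields on $\mathbb Z^d$, and in particular for stationary ergodic sequences.

A small enlargement of the class of windows reverses the conclusion. Suppose that $Y\in\mathcal B_d$ also satisfies the central limit theorem, with the same variance, along disjoint unions of two translates of a growing cube. Then Lemma 4, (3) and (4) show that the empirical covariance with cubic subwindows is $L^1$-consistent whenever $N(n)\to\infty$.

For $d=1$ the boxes are all the convex windows, so Theorem 4 settles the convex case there. For $d\ge2$ we do not know whether a central limit theorem along all convex windows with growing inradius suffices for consistent estimation.
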